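\documentclass[12pt, onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Cc}{C_{\textsf{c}}}
\newcommand{\Cn}{C_{\textsf{nc}}}
\newcommand{\Cf}{C_{\textsf{free}}}

\begin{document}

\title{The Exact Worst-Case Price of Causality for Cost-Constrained
Channels with Side Information at the Encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A memoryless channel with finite input and state alphabets and an
i.i.d. state sequence is considered. Its capacity is $\Cc$ when the
encoder knows the states causally and $\Cn$ when it knows them
non-causally. It is shown that, in nats,
\begin{displaymath}
\Cc \geq \max_{0 \leq \theta < 1}
\left\{\theta(\Cn+\gamma)-\ln\Gamma(1-\theta)\right\},
\end{displaymath}
where $\gamma$ is Euler's constant, whatever the alphabet sizes, the
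state distribution and the input cost constraint. The bound cannot be
improved at any value of $\Cn$: it is approached by power-constrained
channels $Y=f(X,S)+N$ with Gaussian noise. In particular, causality
costs at most $\ln(1+\Cn)+1-\gamma$ nats, and the smallest possible
$\Cc$ is asymptotic to $3\Cn^2/\pi^2$ for small $\Cn$. For channels
with no cost constraint, the bound is tight to within $o(1)$ as
$\Cn\to\infty$ and to within six percent as $\Cn\to0$. For the $M$-ary
input AWGN channel with additive discrete interference and no power
constraint, $\Cc$ is within $2.61$ nats of the interference-free
capacity for every constellation and every SNR. Without noise it is
within one nat, and this constant is sharp.
\end{abstract}

\section{Introduction}
An encoder that knows the state of a channel can use this knowledge in
two classical ways. If each state is revealed just before it acts, the
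capacity $\Cc$ is that of Shannon's \emph{associated} channel, whose
input symbols are functions from states to inputs \cite{Shan58}. If the
whole state sequence is revealed in advance, the capacity $\Cn$ is
given by the formula of Gel'fand and Pinsker \cite{Gel80}. For additive
interference, the two settings are known as writing on dirty tape and
writing on dirty paper \cite{Costa83}. A causal scheme needs only an
ordinary channel code and a symbol-by-symbol precoder, so it is often
used even when the future states are available.

Farmanbar, Oveis Gharan and Khandani \cite{FOK07} followed this route
for finite constellations and discrete interference. They designed
codes over the whole input alphabet of the \emph{associated} channel,
as a low-complexity alternative to dirty paper coding, and they also
treated the more general model $Y=f(X,S)+N$. Their approach raises a
basic question. If all symbols of the \emph{associated} channel may be
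used, how much of the non-causal capacity can still be lost?

The answer is known for particular channels. Nothing is lost if the
receiver also knows the state \cite{Jafar06}, and this has recently
been extended to a class of networks \cite{LNW26}. For the
power-limited Gaussian channel with an unrestricted real input, at most
$0.254$ bit is lost \cite{Erez05}. On the other hand, in a binary
memory with stuck cells \cite{KT74}, \cite{HE83}, the ratio $\Cc/\Cn$
tends to zero with the fraction of working cells. For a noise-free
additive channel whose constellation is an arithmetic progression,
nothing is lost \cite{J1}.

The closest general result that we know is due to Li and El Gamal
\cite[Sec.~V]{LiEG18}. Their strong functional representation lemma
gives, in bits,
\begin{equation} \label{sfrl}
\Cc \geq \Cn-\log_2\left(I(U;S)+1\right)-4,
\end{equation}
where $U$ is an optimal auxiliary variable in the Gel'fand--Pinsker
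formula. The quantity $I(U;S)$ is not controlled by $\Cn$. In Costa's
scheme, for instance, it grows without bound with the interference
power while $\Cn$ stays fixed. Moreover, (\ref{sfrl}) is empty when
$\Cn$ is below four bits. It therefore leaves open whether a given
non-causal capacity guarantees any given causal capacity.

In this paper, we find the exact guarantee. We show that
$\Cc\geq\Lambda(\Cn)$ for an explicit function $\Lambda$, for all
channels with finite input and state alphabets. We then show that, when
an input cost constraint is allowed, the pairs $(\Cn,\Cc)$ are dense in
the region $\Lambda(\Cn)\leq\Cc\leq\Cn$. For example, two bits of
non-causal capacity always leave $0.59$ bit of causal capacity, and
they need not leave $0.60$ bit.

The precoder that we use is the Poisson functional representation of
\cite{LiEG18}. Li and Anantharam \cite{LiA21} ran the same Poisson race
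at the encoder and at the decoder, and bounded the probability that the
two \emph{winners} differ. We compare the two \emph{winning times}
instead, and this removes $I(U;S)$ from the bound. The channels that
meet the bound are built from Derrida's random energy model
\cite{Derrida81}, \cite{Ruelle87}.

The rest of the paper is arranged as follows. Section \ref{SI} recalls
the two capacity formulas. Section \ref{bound} proves the lower bound.
Section \ref{worst} constructs the worst channels, with and without a
cost constraint. Section \ref{Mary} returns to the $M$-ary input
channel with additive interference. Section \ref{conclude} concludes.

\section{Channels with Side Information at the Transmitter} \label{SI}
A channel consists of a finite input alphabet $\mathcal{X}$, a finite
state alphabet $\mathcal{S}$, state probabilities $p(s)>0$, and a
transition law $p(y|x,s)$ with finite or real-valued outputs. The
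states are i.i.d. and are not known to the receiver. The input is
subject to an average cost constraint $E[b(X)]\leq P$, where $b\geq0$
and $P\geq\min_x b(x)$. The choice $b(x)=x^2$ is a power constraint,
and $b=0$ means that there is no constraint. Logarithms are natural
unless stated otherwise.

Let $\mathcal{T}$ be the set of all functions from $\mathcal{S}$ to
$\mathcal{X}$. The capacity with causal knowledge is
\begin{equation} \label{Cc}
\Cc=\max I(T;Y),
\end{equation}
where $T\in\mathcal{T}$ is independent of $S$, $X=T(S)$, and
$E[b(X)]\leq P$. The capacity with non-causal knowledge is
\begin{equation} \label{Cn}
\Cn=\max\left\{I(U;Y)-I(U;S)\right\},
\end{equation}
where $U$ takes finitely many values and may depend on $S$, $X=x(U,S)$
for some function $x$, and $E[b(X)]\leq P$. See \cite{Shan58},
\cite{Gel80} and \cite[Ch.~7]{EGK11}. Clearly $\Cc\leq\Cn$.

Two simple facts will be used repeatedly. First, if $Y$ takes $K$
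values, then
\begin{equation} \label{upper}
I(T;Y)\leq\ln K-H(Y|T).
\end{equation}
Second, if $Y$ is a function of $(X,S)$ and the encoder produces $Y$
with some law $p(y|s)$, then the choice $U=Y$ in (\ref{Cn}) gives the
rate $H(Y|S)$.

Throughout, $\xi$ denotes an exponential random variable with mean one.
It satisfies
\begin{equation} \label{expo}
E[\ln\xi]=-\gamma, \qquad E[\xi^{-\theta}]=\Gamma(1-\theta)
\quad (\theta<1).
\end{equation}

\section{The Price of Causality} \label{bound}
For $c\geq0$, define
\begin{equation} \label{Lambda}
\Lambda(c)=\max_{0\leq\theta<1}
\left\{\theta(c+\gamma)-\ln\Gamma(1-\theta)\right\}.
\end{equation}
The expression in braces is strictly concave in $\theta$. With
$\psi=\Gamma'/\Gamma$, the maximizer is the unique solution of
\begin{equation} \label{param}
c=-\gamma-\psi(1-\theta),
\end{equation}
and it increases from $0$ to $1$ as $c$ increases from $0$ to $\infty$.
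Since $\Lambda'(c)=\theta$, both $\Lambda(c)$ and $c-\Lambda(c)$ are
continuous and strictly increasing, and both vanish at $c=0$.

Near $\theta=0$ we have
$\ln\Gamma(1-\theta)=\gamma\theta+\pi^2\theta^2/12+O(\theta^3)$. Near
$\theta=1$ we have $\ln\Gamma(1-\theta)=-\ln(1-\theta)+o(1)$, and
(\ref{param}) gives $(1-\theta)c\to1$. Hence
\begin{eqnarray}
\Lambda(c) & = & \frac{3c^2}{\pi^2}+O(c^3), \hspace{72pt} c\to0,
\label{small} \\
\Lambda(c) & = & c-\ln c-(1-\gamma)+o(1), \qquad c\to\infty.
\label{large}
\end{eqnarray}
Taking $\theta=c/(1+c)$ in (\ref{Lambda}) and using
$\Gamma(1-\theta)=(1+c)\Gamma(2-\theta)\leq1+c$, we also obtain
\begin{equation} \label{simple}
\Lambda(c)\geq c-\ln(1+c)-(1-\gamma), \qquad c\geq0.
\end{equation}

We now describe the precoder. Let $\nu$ be the counting measure on a
finite set, or the Lebesgue measure on the real line. Let
$\Pi=\{(u_j,\tau_j)\}$ be a Poisson process whose intensity is the
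product of $\nu$ and the Lebesgue measure on $(0,\infty)$. For a
probability density $g$ with respect to $\nu$, put
\begin{equation}
V(g)=\min_j\frac{\tau_j}{g(u_j)},
\end{equation}
and let $U(g)$ be the point $u_j$ that attains the minimum. We call
these the winning time and the winner. The points
$(u_j,\tau_j/g(u_j))$ with $g(u_j)>0$ form a Poisson process whose
intensity is the product of $g\,d\nu$ and the Lebesgue measure.
Therefore $V(g)$ has the law of $\xi$, $U(g)$ has density $g$, and the
two are independent \cite{LiEG18}, \cite{LiA21}.

\begin{lemma} \label{lem1}
Let $p(u|s)$ and $r(u|y)$ be conditional densities with respect to
$\nu$. Let $U$ be drawn according to $p(\cdot|S)$, let $X=x(U,S)$, and
let $Y$ be the channel output. Suppose that $r(U|Y)>0$ almost surely,
and put
\begin{equation}
Z=\frac{p(U|S)}{r(U|Y)}.
\end{equation}
Then there is a random symbol $T\in\mathcal{T}$, independent of $S$,
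which induces the same law of $(S,X,Y)$ and has the following
properties.

(a) If $\ln Z$ is integrable and $E[\ln Z]\leq0$, then
$I(T;Y)\geq\Lambda(-E[\ln Z])$.

(b) If $z=E[Z]\leq1$, then $I(T;Y)\geq-\ln z-1+z$.
\end{lemma}
\begin{proof}
Take $\Pi$ independent of $S$, and define
\begin{equation}
T(s)=x\big(U(p(\cdot|s)),s\big), \qquad s\in\mathcal{S}.
\end{equation}
Put $U=U(p(\cdot|S))$ and $\xi=V(p(\cdot|S))$. Given $S=s$, the
variable $U$ has density $p(\cdot|s)$, so $(S,U,X,Y)$ has the required
law. For every $s$, the winning time is exponential with mean one and
is independent of the winner. Thus $\xi$ is independent of $(S,U)$, and
hence of $(S,U,Y)$ and of $Z$. The symbol $T$ is a function of $\Pi$,
and $Y$ depends on $\Pi$ only through $T$. Therefore
$I(T;Y)=I(\Pi;Y)$.

Consider the statistic $V=V(r(\cdot|Y))$, which is a function of
$(\Pi,Y)$. Under the product of the laws of $\Pi$ and $Y$, it is
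exponential with mean one. Under the joint law, the point of $\Pi$
selected by the encoder is $(U,\,\xi\,p(U|S))$. This point takes part
in the minimum that defines $V$, so
\begin{equation} \label{key}
V\leq\frac{\xi\,p(U|S)}{r(U|Y)}=\xi Z.
\end{equation}
The Donsker--Varadhan inequality states that
$D(P_1\|P_0)\geq E_{P_1}[h]-\ln E_{P_0}[e^h]$. We apply it to the joint
and product laws, with $h=\phi(V)$ for a nonincreasing function $\phi$.
By (\ref{key}),
\begin{equation} \label{DV}
I(T;Y)\geq E[\phi(\xi Z)]-\ln E\big[e^{\phi(\xi)}\big].
\end{equation}

For (a), take $\phi(v)=-\theta\ln v$ with $0\leq\theta<1$. By
(\ref{expo}), the right-hand side of (\ref{DV}) equals
$\theta(\gamma-E[\ln Z])-\ln\Gamma(1-\theta)$. Now maximize over
$\theta$.

For (b), take $\phi(v)=-(1/z-1)v$. Then $E[\phi(\xi Z)]=-(1-z)$ and
$E[e^{\phi(\xi)}]=z$.
\end{proof}

\begin{theorem} \label{theo1}
For every channel with finite input and state alphabets, with or
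without a cost constraint,
\begin{equation} \label{main}
\Cc\geq\Lambda(\Cn).
\end{equation}
In particular, $\Cn-\Cc\leq\ln(1+\Cn)+1-\gamma$.
\end{theorem}
\begin{proof}
Take $p(u|s)$ and $x(u,s)$ that attain (\ref{Cn}), and let $r(u|y)$ be
the conditional law of $U$ given $Y$. Then
\begin{equation}
-E[\ln Z]=H(U|S)-H(U|Y)=I(U;Y)-I(U;S)=\Cn.
\end{equation}
The symbol $T$ of Lemma \ref{lem1} leaves the law of $X$ unchanged, so
it satisfies the cost constraint. Part (a) gives (\ref{main}), and
(\ref{simple}) gives the second statement.
\end{proof}

The precoder preserves the whole law of $(S,X)$, and not only the cost.
This matters in a broadcast channel, where the state is the symbol
$U_2$ intended for another user. Consider a corner point
\begin{displaymath}
(R_1,R_2)=\big(I(U_1;Y_1)-I(U_1;U_2),\;I(U_2;Y_2)\big), \qquad R_1\geq0,
\end{displaymath}
of Marton's region \cite{Marton79}, with finite alphabets. Lemma
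\ref{lem1} with $S=U_2$ shows that $(\Lambda(R_1),R_2)$ is achievable
with two independent codebooks and a symbol-by-symbol precoder, without
binning.

\section{The Worst Channels} \label{worst}
The proof of Lemma \ref{lem1} uses one particular precoder and reduces
$(\Pi,Y)$ to a single number. We now show that neither step loses
anything in the worst case.

The idea is to let the state assign a random price to every output. Let
$G=(G_1,\ldots,G_K)$ consist of independent copies of $\xi$, let
$G_*=\min_yG_y$, and define
\begin{equation}
e_y=\ln\frac{G_y}{G_*}\geq0, \qquad y=1,\ldots,K.
\end{equation}
The encoder may produce any output $y$ by paying $e_y$. A non-causal
encoder can randomize among the cheap outputs and is rewarded with
their entropy. The next lemma evaluates this reward. It is the
low-temperature calculation for the random energy model
\cite{Derrida81}, \cite{Ruelle87}, and a proof is included in appendix
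\ref{app1}.

\begin{lemma} \label{lem2}
Let $c>0$, and let $\theta$ be given by (\ref{param}). Given $G$, let
$Y'$ take the value $y$ with probability proportional to
$\exp(-e_y/\theta)$. Then, as $K\to\infty$,
\begin{equation}
H(Y'|G)\to c, \qquad E[e_{Y'}]\to\Lambda(c).
\end{equation}
\end{lemma}

A causal encoder, in contrast, must pay one unit of cost for each nat
that it sends. We prove this for a finite version of the channel, in
which the cost depends on the input alone.

\begin{lemma} \label{lem3}
For every $c>0$ and $\epsilon>0$, there is a noise-free channel with
finite alphabets and an input cost such that

(a) $\Cc\leq P$ for every budget $P\geq0$, and

(b) $\Cn\geq c-\epsilon$ for the budget $P=\Lambda(c)+\epsilon$.
\end{lemma}
\begin{proof}
Fix integers $K,J$ and a step $\delta>0$. The state is
$S=(k_1,\ldots,k_K)$, where
\begin{equation}
k_y=\min\left\{\lceil e_y/\delta\rceil,\;J+1\right\}.
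\end{equation}
Almost surely, exactly one of the $k_y$ is zero. Call its index $y_0$.
An input is a pair $(y,k)$ with $1\leq y\leq K$ and $0\leq k\leq J$,
and its cost is $k\delta$. The output is $y$ if $k\geq k_y$, and $y_0$
otherwise. In both cases the cost of the input is at least $e_Y$, where
$Y$ is the output.

(a) Fix $t\in\mathcal{T}$, and let $q$ be the law of $Y$ when $X=t(S)$.
The minimum of $G_y/q(y)$ over all $y$ with $q(y)>0$ is exponential
with mean one. Since $G_Y/q(Y)$ is at least this minimum, (\ref{expo})
gives
\begin{equation}
E[\ln G_Y]+H(q)=E\left[\ln\frac{G_Y}{q(Y)}\right]\geq-\gamma.
\end{equation}
Also $KG_*$ is exponential with mean one, so
$E[\ln G_*]=-\gamma-\ln K$. Therefore
\begin{equation}
E[b(t(S))]\geq E[e_Y]\geq\ln K-H(q).
\end{equation}
Averaging over $T$ and using (\ref{upper}), we obtain
$I(T;Y)\leq E[b(X)]\leq P$.

(b) Draw $Y'$ as in Lemma \ref{lem2}. Send $(Y',k_{Y'})$ if
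$k_{Y'}\leq J$, and send $(y_0,0)$ otherwise. In both cases
$X=(Y,k_Y)$, which is a function of $(Y,S)$, and the joint law of
$(S,Y)$ defines an admissible choice $U=Y$ in (\ref{Cn}). The expected
cost is at most $E[e_{Y'}]+\delta$, and the rate is
$H(Y|S)\geq H(Y|G)$. For fixed $K$ and $\delta$, we have
$\Pr\{Y\neq Y'\}\to0$ as $J\to\infty$, and hence
$H(Y|G)\to H(Y'|G)$. It remains to take $\delta=\epsilon/2$, then $K$
large according to Lemma \ref{lem2}, and then $J$ large.
\end{proof}

\begin{theorem} \label{theo2}
The closure of the set of pairs $(\Cn,\Cc)$, over all channels with
finite input and state alphabets and an input cost constraint, is
\begin{equation} \label{region}
\left\{(c_1,c_2):\;c_1\geq0,\;\Lambda(c_1)\leq c_2\leq c_1\right\}.
\end{equation}
The closure is the same if we consider only channels
\begin{equation} \label{general}
Y=f(X,S)+N, \qquad E[X^2]\leq P,
\end{equation}
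with a finite real input alphabet, a finite state alphabet and Gaussian
noise $N$.
\end{theorem}
\begin{proof}
By Theorem \ref{theo1}, every pair lies in the closed set
(\ref{region}). The function $c-\Lambda(c)$ is continuous and
increasing. Hence every point of (\ref{region}) can be written as
$(c+r,\Lambda(c)+r)$ with $c,r\geq0$, and it suffices to approach the
points with $c>0$ by channels of the form (\ref{general}).

Let $Y_1=f_1(X_1,S)\in\{1,\ldots,K\}$ be the channel of Lemma
\ref{lem3}, with cost $b$. For any budget between $\Lambda(c)+\epsilon$
and $\Lambda(c)+2\epsilon$, Lemma \ref{lem3} and Theorem \ref{theo1}
give
\begin{equation}
\Cn\geq c-\epsilon, \qquad
\Lambda(\Cn)\leq\Cc\leq\Lambda(c)+2\epsilon.
\end{equation}
Since $\Lambda$ is continuous and strictly increasing, $(\Cn,\Cc)$
tends to $(c,\Lambda(c))$ as $\epsilon\to0$, uniformly over these
budgets.

Next, add a parallel channel $Y_2=X_2+N$ with no state and no cost.
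Here $N$ is standard Gaussian, and $X_2$ belongs to a finite
constellation scaled so that this channel has capacity $r$. Using the
two channels independently adds $r$ to both capacities. No more is
gained, because for every auxiliary variable $U$, including $U=T$,
\begin{equation}
I(U;Y_1,Y_2)\leq I(U;Y_1)+I(U,Y_1;Y_2)\leq I(U;Y_1)+I(X_2;Y_2)
\leq I(U;Y_1)+r.
\end{equation}

Finally, we put the pair of channels into the form (\ref{general}).
Label the pairs $(x_1,x_2)$ by distinct real numbers $x$ with
$b(x_1)\leq x^2\leq b(x_1)+\epsilon$, and let
$P=\Lambda(c)+2\epsilon$. The constraint $E[X^2]\leq P$ is implied by
$E[b(X_1)]\leq P-\epsilon$ and implies $E[b(X_1)]\leq P$. Define
$f(x,s)=Af_1(x_1,s)+x_2$, so that $Y=AY_1+Y_2$. Then
\begin{equation}
I(U;Y_1,Y_2)-H(Y_1|Y)\leq I(U;Y)\leq I(U;Y_1,Y_2).
\end{equation}
By Fano's inequality, $H(Y_1|Y)\to0$ as $A\to\infty$, uniformly over
all input laws. Letting $A\to\infty$ and then $\epsilon\to0$ completes
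the proof.
\end{proof}

\subsection{Channels without a Cost Constraint}
The cost constraint is used in an essential way in Lemma \ref{lem3}.
Let $\Lambda_0(c)$ be the infimum of $\Cc$ over all channels with
finite alphabets, no cost constraint, and $\Cn\geq c$. Theorem
\ref{theo1} gives $\Lambda_0\geq\Lambda$. We do not know $\Lambda_0$
exactly, but it is very close to $\Lambda$ at both ends of the range.
For comparison with the next statement, $3/\pi^2=0.3039\ldots$

\begin{theorem} \label{theo3}
As $c\to\infty$, $\Lambda_0(c)-\Lambda(c)\to0$. As $c\to0$,
\begin{equation}
\left(3/\pi^2+o(1)\right)c^2\leq\Lambda_0(c)\leq(0.32+o(1))\,c^2.
\end{equation}
\end{theorem}
\begin{proof}
Only the upper bounds need proof. For $0<\alpha<1$, let $J$ have
Sibuya's distribution \cite{Sibuya79}, which is given by
\begin{equation}
E[z^J]=1-(1-z)^\alpha, \qquad
\Pr\{J>k\}=\prod_{i=1}^k\left(1-\frac{\alpha}{i}\right).
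\end{equation}
The state is the set $S$ formed by $\min\{J,J_0\}$ independent uniform
draws from $\{1,\ldots,K\}$. The input is an element $x$ of
$\{1,\ldots,K\}$. The output is $x$ if $x\in S$, and $\min S$
otherwise. Choosing $Y$ uniformly in $S$ gives $\Cn\geq E[\ln|S|]$,
which tends to $E[\ln J]$ as $K\to\infty$ and then $J_0\to\infty$.

Fix $t\in\mathcal{T}$. For any set $B$ of $i$ outputs,
\begin{equation}
\Pr\{Y\in B\}\leq\Pr\{S\cap B\neq\emptyset\}
\leq1-E\left[(1-i/K)^J\right]=(i/K)^\alpha.
\end{equation}
The law of $Y$ is therefore majorized by the law $g$ with
$g_i=(i/K)^\alpha-((i-1)/K)^\alpha$, and so its entropy is at least
$H(g)$. Now $g$ is obtained by quantizing the density
$\alpha v^{\alpha-1}$ on $(0,1)$ into $K$ equal cells. By (\ref{upper})
and the data processing inequality for relative entropy,
\begin{equation} \label{sib}
\Cc\leq\ln K-H(g)
\leq\int_0^1\alpha v^{\alpha-1}\ln\left(\alpha v^{\alpha-1}\right)dv
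=\frac{1}{\alpha}-1+\ln\alpha.
\end{equation}
Thus $\Lambda_0(c)$ is at most the right-hand side of (\ref{sib})
whenever $c<E[\ln J]$.

\emph{Case 1}: $c\to\infty$. We have
\begin{equation}
E\left[\sum_{i=1}^J\frac1i\right]
=\int_0^1\frac{1-E[z^J]}{1-z}\,dz=\frac1\alpha.
\end{equation}
As $\alpha\to0$, $J$ tends to infinity in probability. The difference
$\sum_{i\leq J}1/i-\ln J$ is bounded and tends to $\gamma$, so
$E[\ln J]=1/\alpha-\gamma+o(1)$. For a fixed $\eta>0$, take
$1/\alpha=c+\gamma+\eta$. Then (\ref{sib}) gives
$\Lambda_0(c)\leq c-\ln c-(1-\gamma)+\eta+o(1)$. The claim follows from
(\ref{large}), since $\eta$ is arbitrary.

\emph{Case 2}: $c\to0$. Since $\Pr\{J>k\}\geq(1-\alpha)/k$,
\begin{equation}
E[\ln J]=\sum_{k\geq1}\Pr\{J>k\}\ln\left(1+\frac1k\right)
\geq(1-\alpha)\sum_{k\geq1}\frac1k\ln\left(1+\frac1k\right)
>1.25\,(1-\alpha).
\end{equation}
Indeed, the first ten terms of the last series add up to more than
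$1.16$, and the others to more than
$\sum_{k\geq11}1/(k(k+1))=1/11$. Take $1-\alpha=0.8c$. The right-hand
side of (\ref{sib}) is then
$(1/2+o(1))(1-\alpha)^2=(0.32+o(1))c^2$.
\end{proof}

\section{The $M$-ary Channel} \label{Mary}
We now turn to the channel of \cite{FOK07},
\begin{equation} \label{additive}
Y=X+S+N,
\end{equation}
where $\mathcal{X}$ is a set of $M$ real numbers, $\mathcal{S}$ is a
finite set of real numbers, and $N$ is Gaussian with variance
$\sigma^2$. As in \cite{FOK07}, there is at first no power constraint.
Let $\Cf=\max I(X;X+N)$ be the capacity of the same constellation
without interference. Revealing $S$ to the receiver shows that
$\Cn\leq\Cf$. In the noise-free case, $\Cn=\Cf=\ln M$. For fixed
alphabets, all three capacities tend to their noise-free values as
$\sigma\to0$.

For this channel, the loss is bounded by a constant.

\begin{theorem} \label{theo4}
Consider the channel (\ref{additive}) with no power constraint. For
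every constellation and every interference distribution on a finite
set,
\begin{eqnarray}
\Cc & > & \Cf-2.61, \hspace{43pt} \sigma>0, \label{anysnr} \\
\Cc & \geq & \ln M-1+1/M, \qquad \sigma=0. \label{onenat}
\end{eqnarray}
For $\sigma=0$, the supremum of $\ln M-\Cc$ over all constellations and
interference distributions is exactly one nat.
\end{theorem}
\begin{proof}
For $\sigma=0$, let $X$ be uniform and independent of $S$, let $U=X+S$,
and let $r(\cdot|y)$ be the unit mass at $y$. Then $Z=1/M$, and Lemma
\ref{lem1}(b) gives (\ref{onenat}). Constellations whose loss
approaches one nat are constructed in appendix \ref{app2}.

Let $\sigma>0$ and $w>0$. Put $\hat{x}_1=\min\mathcal{X}$, and let
$\hat{x}_{i+1}$ be the smallest point of $\mathcal{X}$ that is at least
$\hat{x}_i+w$, as long as there is one. This gives $K$ points, and the
disjoint intervals $[\hat{x}_i,\hat{x}_i+w)$ cover $\mathcal{X}$. Given
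the interval that contains it, any input has variance at most $w^2/4$.
Hence
\begin{equation} \label{cfree}
\Cf\leq\ln K+\frac12\ln\left(1+\frac{w^2}{4\sigma^2}\right).
\end{equation}

Let $X$ be uniform on $\{\hat{x}_1,\ldots,\hat{x}_K\}$ and let $D$ be
uniform on $[-w/2,w/2)$, with $X$, $D$ and $S$ independent. Put
$U=X+S+D$. Then $X$ is a function of $(U,S)$, and $p(U|S)=1/(Kw)$. The
difference $U-Y=D-N$ has second moment $a^2=\sigma^2+w^2/12$. With the
Cauchy density
\begin{equation}
r(u|y)=\frac{a}{\pi\left(a^2+(u-y)^2\right)},
\end{equation}
we obtain $E[Z]=2\pi a/(Kw)$. Lemma \ref{lem1}(b) gives
$\Cc\geq\ln K-\ln(2\pi a/w)-1$ when $E[Z]\leq1$, and this inequality is
trivial otherwise. Together with (\ref{cfree}), it yields
\begin{equation}
\Cf-\Cc\leq1+\ln2\pi+\frac12\ln\left(\frac13+\frac{\sigma^2}{w^2}
+\frac{w^2}{48\sigma^2}\right).
\end{equation}
For $w^2=\sqrt{48}\,\sigma^2$, the right-hand side is $2.600\ldots$
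\end{proof}

A loss of one nat is familiar from rejection sampling and from the
greedy algorithm for minimum entropy set cover \cite{CFJ08}. Theorem
\ref{theo4} shows that on the real line it can be forced on every
causal encoder. Some assumption on the noise is needed for a bound such
as (\ref{anysnr}). Cohen and Zamir \cite{CZ08} showed that, with
non-Gaussian noise, the loss relative to the interference-free channel
can be unbounded even with non-causal knowledge.

\subsection{Constellations with No Loss}
In \cite{FOK07}, the distance between $t,t'\in\mathcal{T}$ is defined
as
\begin{displaymath}
d_{\textsf{SI}}(t,t')=\min_{s,s'\in\mathcal{S}}|t(s)+s-t'(s')-s'|.
\end{displaymath}
It is shown there that a binary constellation always has two symbols at
nonzero distance. In \cite{J1}, $M$ such symbols are found whenever
$\mathcal{X}$ is an arithmetic progression. We can identify all
constellations that lose nothing without noise. We say that
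$\mathcal{X}$ \emph{tiles} the real line if there is a set $A$ such
that every real number has exactly one representation $a+x$ with
$a\in A$ and $x\in\mathcal{X}$. The equivalence of (a) and (b) below is
essentially the known relation between tilings and polychromatic
colorings \cite{Axen19}.

\begin{theorem} \label{theo5}
For $\sigma=0$ and no power constraint, the following are equivalent.

(a) $\mathcal{X}$ tiles the real line.

(b) For every finite $\mathcal{S}$, there are $M$ symbols of
$\mathcal{T}$ with pairwise nonzero distances.

(c) $\Cc=\ln M$ for every interference distribution on a finite set.
\end{theorem}
\begin{proof}
Suppose that (a) holds. The $M$ sets $A+x$ partition the line. If
$s+x_1=a_1+x$ and $s+x_2=a_2+x$, then $a_1+x_2=a_2+x_1$, and so
$x_1=x_2$. Hence each set $A+x$ contains exactly one point of
$s+\mathcal{X}$. Let $t_x(s)$ be the input that produces this point.
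The symbols $t_x$ satisfy (b). Clearly (b) implies (c).

Suppose that (c) holds. Fix $\mathcal{S}$ and an optimal $T$. Since $T$
is independent of $S$,
\begin{equation}
\ln M=I(T;Y)=H(X|S)-I(T;S|Y).
\end{equation}
So $X$ is uniform given each $s$, and $T$ and $S$ are independent given
$Y$. Fix a symbol $t$ of positive probability, and let
$A=\{y:p(t|y)>0\}$. For $y\in s+\mathcal{X}$ we have $p(t|y)=p(t|y,s)$,
which is positive if and only if $y=t(s)+s$. Thus $A$ meets
$s+\mathcal{X}$ exactly once for each $s\in\mathcal{S}$. Such a set
exists for every finite $\mathcal{S}$. By compactness of
$\{0,1\}^{\mathbb{R}}$, some set $A$ meets $s+\mathcal{X}$ exactly once
for every real $s$. Then $\mathcal{X}$ tiles the line with the
translations $-A$.
\end{proof}

For example, $\{0,1,4,5\}$ loses nothing against any interference,
whereas $\{0,1,3\}$ has a positive loss against some interference.

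\subsection{The Effect of a Power Constraint}
The loss is bounded if the input is limited only by a constellation
(Theorem \ref{theo4}) or only by its power \cite{Erez05}. When both
limits are imposed, the logarithmic loss of Theorem \ref{theo1} appears
in the additive channel itself. The example below spreads the input
over many scales, as do the lower bounds for channel simulation in
\cite{BG14} and \cite{LiEG18}.

\begin{theorem} \label{theo6}
For every $P>0$ and $\epsilon>0$, there is a channel (\ref{additive})
with finite alphabets, $\sigma>0$ and the constraint $E[X^2]\leq P$,
for which
\begin{equation}
\Cc\leq P+1+\epsilon, \qquad \Cn\geq P+1+\ln P-\epsilon.
\end{equation}
\end{theorem}
\begin{proof}
By continuity, it suffices to treat $\sigma=0$. Fix $0<\eta<P$, and
choose distinct positive rational numbers $x_1,\ldots,x_M$ with
$\ln k\leq x_k^2\leq\ln k+\eta$. They are all multiples of some
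$\Delta>0$. Let $S$ be uniform on $\{\Delta,2\Delta,\ldots,L\Delta\}$.
The output takes at most $L+L_0$ values, where
$L_0=\max_kx_k/\Delta$.

Fix $t\in\mathcal{T}$, and let $m(y)$ be the number of states $s$ with
$t(s)+s=y$. Then $H(Y|T=t)=\ln L-E[\ln m(Y)]$. Given $Y=y$, these
$m=m(y)$ states are equally likely and use distinct inputs. Therefore
\begin{equation}
E[X^2|Y=y,T=t]\geq\frac{\ln m!}{m}\geq\ln m-1.
\end{equation}
By (\ref{upper}), $\Cc\leq P+1+\ln(1+L_0/L)$.

Now let $B=\exp((P-\eta)\xi)$ and $J=\lfloor B\rfloor$. The entropy of
$J$ is at least the differential entropy of $B$, which is
$P-\eta+1+\ln(P-\eta)$. Take $X=x_{\min\{J,M\}}$, independent of $S$.
Then $E[X^2]\leq E[\ln B]+\eta=P$, and $\Cn\geq H(Y|S)=H(X)$. As
$M\to\infty$, $H(X)\to H(J)$. It remains to take $\eta$ small, then $M$
large, and then $L$ large.
\end{proof}

For large $P$, Theorem \ref{theo1} forces $\Cn/P\to1$ for these
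channels. Their loss is thus at least $\ln\Cn-2\epsilon-o(1)$, while no
channel loses more than $\ln\Cn+1-\gamma+o(1)$.

\section{Conclusion} \label{conclude}
We determined how much capacity can be lost by coding over the
\emph{associated} channel when non-causal coding is possible. For
cost-constrained channels with finite input and state alphabets, the
infimum of the causal capacity is exactly $\Lambda(\Cn)$. The loss is
at most logarithmic at high rates, while at low rates the capacity can
be reduced to the order of its square, but no further. For an arbitrary
real constellation with additive discrete interference, Gaussian noise
and no power constraint, the loss is bounded by a constant. Two
quantities remain undetermined: the exact curve $\Lambda_0$ for
channels without a cost constraint, and the best constant in
(\ref{anysnr}), which lies between $1$ and $2.61$.

\appendices
\section{Proof of Lemma \ref{lem2}} \label{app1}
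For $\beta>1$, write $\theta=1/\beta$ and define
\begin{equation}
F_K(\beta)=E\left[\ln\sum_{y=1}^Ke^{-\beta e_y}\right], \qquad
\Sigma_K=\sum_{y=1}^K(KG_y)^{-\beta}.
\end{equation}
Since $KG_*$ has the law of $\xi$, we have
$F_K(\beta)=E[\ln\Sigma_K]-\beta\gamma$. The function $F_K$ is convex.
Differentiating under the expectation, which is allowed because the
$e_y$ are integrable, gives
\begin{equation} \label{thermo}
E[e_{Y'}]=-F_K'(\beta), \qquad
H(Y'|G)=F_K(\beta)-\beta F_K'(\beta).
\end{equation}

For $\lambda>0$, independence gives
$E[e^{-\lambda\Sigma_K}]=(1-a_K(\lambda)/K)^K$, where
\begin{equation}
a_K(\lambda)=\int_0^\infty\left(1-e^{-\lambda z^{-\beta}}\right)
e^{-z/K}\,dz.
\end{equation}
As $K\to\infty$, $a_K(\lambda)$ increases to
$\Gamma(1-\theta)\lambda^\theta$. Hence
\begin{equation}
E\left[e^{-\lambda\Sigma_K}\right]\to
\exp\left(-\Gamma(1-\theta)\lambda^\theta\right).
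\end{equation}
By Frullani's formula and Fubini's theorem,
\begin{equation} \label{frullani}
E[\ln\Sigma_K]=\int_0^\infty
\left(e^{-\lambda}-E\left[e^{-\lambda\Sigma_K}\right]\right)
\frac{d\lambda}{\lambda}.
\end{equation}
For $\lambda\leq1$, we have
$1-E[e^{-\lambda\Sigma_K}]\leq a_K(\lambda)
\leq\Gamma(1-\theta)\lambda^\theta$. For $\lambda\geq1$, the bound
$\Sigma_K\geq(KG_*)^{-\beta}$ gives
\begin{equation}
E\left[e^{-\lambda\Sigma_K}\right]
\leq\frac{E[(KG_*)^\beta]}{\lambda}=\frac{\Gamma(1+\beta)}{\lambda}.
\end{equation}
So dominated convergence applies to (\ref{frullani}). For $a>0$ and
$0<\theta\leq1$, the substitution $\lambda^\theta\mapsto\lambda$ shows
that
\begin{equation}
\int_0^\infty\left(\mathbf{1}\{\lambda<1\}-e^{-a\lambda^\theta}\right)
\frac{d\lambda}{\lambda}=\frac{\gamma+\ln a}{\theta}.
\end{equation}
We use this identity once with $a=\Gamma(1-\theta)$, and once with
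$a=1$ and exponent $1$. It gives
$E[\ln\Sigma_K]\to\beta(\gamma+\ln\Gamma(1-\theta))-\gamma$, that is,
\begin{equation}
F_K(\beta)\to F(\beta)=\beta\ln\Gamma(1-1/\beta)-\gamma, \qquad\beta>1.
\end{equation}

The functions $F_K$ are convex and their limit is differentiable.
Therefore $F_K'(\beta)$ converges to
\begin{equation}
F'(\beta)=\ln\Gamma(1-\theta)+\theta\psi(1-\theta).
\end{equation}
Substituting in (\ref{thermo}) and using (\ref{param}), we obtain
\begin{eqnarray}
H(Y'|G) & \to & -\gamma-\psi(1-\theta)=c, \\
E[e_{Y'}] & \to & \theta(c+\gamma)-\ln\Gamma(1-\theta)=\Lambda(c).
\end{eqnarray}

\section{Constellations that Lose One Nat} \label{app2}
Fix $0<\rho<1$, an integer $K$, and
$0<\epsilon<\min\{\rho,(1-\rho)^K\}$. Form a set
$\mathcal{X}_0\subset\{0,\ldots,L-1\}$ by including each element
independently with probability $\rho$. Let $B$ be a set of $k\leq K$
residues modulo $L$. The difference set $B-\mathcal{X}_0$, taken modulo
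$L$, has expected size $L(1-(1-\rho)^k)$. Adding or removing one
element of $\mathcal{X}_0$ changes this size by at most $K$. By
McDiarmid's inequality, the size exceeds its mean by $\epsilon L$ with
probability at most $\exp(-2\epsilon^2L/K^2)$. There are at most
$(L+1)^K$ sets $B$. Hence, for large $L$, there is a set
$\mathcal{X}_0$ with $|\mathcal{X}_0|\geq(\rho-\epsilon)L$ and
\begin{equation} \label{cover}
\frac{|B-\mathcal{X}_0|}{L}\leq1-(1-\rho)^{|B|}+\epsilon
\qquad\mbox{whenever }|B|\leq K.
\end{equation}

Take the constellation
\begin{equation}
\mathcal{X}=\{x+jL:\;x\in\mathcal{X}_0,\;0\leq j<J\},
\end{equation}
which has $M\geq J(\rho-\epsilon)L$ points. Let $S$ be uniform on
$\{0,\ldots,L-1\}$, and let $\sigma=0$. The output takes at most
$(J+1)L$ values.

For any $t\in\mathcal{T}$, the residue of $Y$ modulo $L$ can lie in $B$
only if $S\in B-\mathcal{X}_0$. By (\ref{cover}), the law of this
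residue is majorized by the law $g$ with
\begin{equation}
g_1=\rho+\epsilon, \qquad
g_k=\rho(1-\rho)^{k-1}\quad(2\leq k\leq K), \qquad
g_{K+1}=(1-\rho)^K-\epsilon.
\end{equation}
Thus $H(Y|T)\geq H(g)$, and (\ref{upper}) gives
\begin{equation} \label{loss}
\ln M-\Cc\geq H(g)+\ln(\rho-\epsilon)-\ln(1+1/J).
\end{equation}
Let $J\to\infty$, then $\epsilon\to0$, and then $K\to\infty$. The
entropy $H(g)$ tends to that of the geometric law, which is
$-\ln\rho-\frac{1-\rho}{\rho}\ln(1-\rho)$. The right-hand side of
(\ref{loss}) therefore tends to $-\frac{1-\rho}{\rho}\ln(1-\rho)$, and
this tends to one as $\rho\to0$.

\end{document}
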